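# A SHORT PROOF OF WELLPOSEDNESS FOR QUADRATIC MINIMIZATION ON THE INTERSECTION OF TWO ELLIPSOIDS UNDER CLOSED RANGE AND BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaćimović and Krnić proved that a least squares problem on the intersection of two centered ellipsoids in Hilbert space is wellposed in the sense of Tikhonov, provided that three associated operator ranges are closed and every solution lies on the boundary of the first ellipsoid. We give a short, self-contained proof with one weak limit and no division into cases. The proof also gives their existence theorems and their second wellposedness theorem, and it works under a weaker closed range assumption.

**Keywords:** Quadratic functional, ellipsoid, closed range, Tikhonov wellposedness.

## 1. INTRODUCTION

Let $A:H\to F$, $B:H\to G_1$ and $C:H\to G_2$ be bounded linear operators between Hilbert spaces, and let $f\in F$ and $r_1,r_2>0$. We consider the problem

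$$J(u)=\|Au-f\|^2\to\inf,\qquad u\in U=\{u\in H:\ \|Bu\|\le r_1,\ \|Cu\|\le r_2\}. \tag{1}$$

Its infimum is denoted by $J_*$ and its set of solutions by $U_*$. The questions are whether $U_*$ is nonempty and whether every minimizing sequence approaches it in norm.

Terminal control of a linear system starting from rest leads to a problem of this form. There $Au$ is the final state produced by the control $u$, and the two constraints bound the $L_2$ norms of the control and of the trajectory.

The same questions have been studied for a ball [7], for a half-space and a single ellipsoid [6], and for a polyhedron [5]. For problem (1), Jaćimović and Krnić [4] assumed that the subspaces

$$A(H),\qquad B(\operatorname{Ker}A),\qquad C(\operatorname{Ker}A\cap\operatorname{Ker}B)$$

are closed. Their main result [4, Theorem 3] is that the problem is then wellposed if $\|Bu\|=r_1$ for all $u\in U_*$. Their proof, the only one known to us, splits a minimizing sequence into four orthogonal components and treats them in turn. It ends with three cases, according to the position of certain points relative to the second ellipsoid.

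We avoid this analysis by regarding $U$ as a family of balls, one for each admissible value of the pair $(Au,Bu)$. In suitable coordinates these balls are centered at zero, and their radius depends continuously on the pair. It is therefore enough to prove that the pairs converge. The distance to $U_*$ is then controlled by a difference of two radii, whether or not the second constraint is active. The argument uses only that the range of $u\mapsto(Au,Bu)$ and the subspace $C(\operatorname{Ker}A\cap\operatorname{Ker}B)$ are closed, so it proves Theorems 1, 2, 3 and 8 of [4] together.

The ingredients have earlier sources. From [4] we retain the use of the boundary condition to turn weak convergence into strong convergence, which is the Radon–Riesz argument. Viewing an affine section of an ellipsoid as a ball is the hypercircle idea, as used by Golomb and Weinberger [3]. The corresponding splitting is familiar from abstract splines [1] and weighted pseudoinverses [2], and Lemma 1 below is a standard closed range observation. A radial rescaling like the one in our last step appears in the work of Wang and Hu [8] on finite-dimensional least squares over one ball. Our contribution is to combine these ideas into a short proof for problem (1). No result of the cited works is used in the proofs.

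## 2. AUXILIARY RESULTS

We write $R(L)$ for the range of an operator $L$, and we give products of Hilbert spaces their usual Hilbert norm. Put

$$Su=(Au,Bu),\qquad K=\operatorname{Ker}S=\operatorname{Ker}A\cap\operatorname{Ker}B,\qquad W=R(S),\qquad Z=C(K).$$

If a bounded linear operator $L$ between Hilbert spaces has closed range, it maps $(\operatorname{Ker}L)^\perp$ bijectively onto the Hilbert space $R(L)$. By Banach's inverse mapping theorem, the inverse $L^+$ of this bijection is a bounded linear operator. It satisfies $LL^+y=y$ for $y\in R(L)$.

**Lemma 1.** *If $R(A)$ and $B(\operatorname{Ker}A)$ are closed, or if $R(B)$ and $A(\operatorname{Ker}B)$ are closed, then $W$ is closed.*

**Proof:** By symmetry it suffices to consider the first assumption. For $a\in R(A)$, the solutions of $Au=a$ form the set $A^+a+\operatorname{Ker}A$. Hence

$$W=\{(a,b)\in R(A)\times G_1:\ b-BA^+a\in B(\operatorname{Ker}A)\},$$

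and this set is closed because $BA^+$ is continuous. ♦

The next lemma describes $U$ as a family of balls.

**Lemma 2.** *Let $W$ and $Z$ be closed, let $Q$ be the orthogonal projection of $G_2$ onto $Z$, and put $Tu=(Su,QCu)$. Then $R(T)=W\times Z$. Moreover, there are a closed convex set $\Omega\subseteq W$ and a continuous function $\rho:\Omega\to[0,\infty)$ such that*

$$u\in U\iff Su\in\Omega\ \text{ and }\ \|QCu\|\le\rho(Su). \tag{2}$$

**Proof:** For $k\in K$ we have $T(u+k)=Tu+(0,Ck)$, and $Ck$ runs through $Z$. Thus $R(T)=W\times Z$.

Consider the bounded operator $E=(I-Q)CS^+:W\to G_2$. Since $u-S^+Su\in K$ and $(I-Q)C$ vanishes on $K$, we have $(I-Q)Cu=ESu$. By the Pythagorean theorem,

$$\|Cu\|^2=\|ESu\|^2+\|QCu\|^2 .$$

So (2) holds with

$$\Omega=\{p=(a,b)\in W:\ \|b\|\le r_1,\ \|Ep\|\le r_2\},\qquad \rho(p)=\sqrt{r_2^2-\|Ep\|^2}.\qquad ♦$$

In particular, under the assumptions of Lemma 2, the bounded operator $T^+$ is defined on all of $W\times Z$.

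## 3. EXISTENCE OF SOLUTION

Since $0\in U$, we have $0\le J_*<\infty$. A sequence $(u_n)$ is called *minimizing* if $u_n\in U$ and $J(u_n)\to J_*$.

**Theorem 1.** *If $W$ and $Z$ are closed, then $U_*\ne\varnothing$ for every $f\in F$.*

**Proof:** Take any minimizing sequence $(u_n)$. The points $p_n=Su_n$ lie in $\Omega$ by (2). They form a bounded sequence, because $\|Au_n-f\|^2\to J_*$ and $\|Bu_n\|\le r_1$. After passing to a subsequence, $(p_n)$ converges weakly. Closed convex sets are weakly closed and the norm is weakly lower semicontinuous, so

$$p_n\rightharpoonup p=(a,b)\in\Omega,\qquad \|a-f\|^2\le J_*. \tag{3}$$

By (2) and (3), for every $v\in H$,

$$Sv=p\ \text{ and }\ \|QCv\|\le\rho(p)\quad\Longrightarrow\quad v\in U_*. \tag{4}$$

In particular, $u_*=T^+(p,0)$ is a solution. ♦

## 4. WELLPOSEDNESS

**Definition.** Problem (1) is *wellposed in the sense of Tikhonov* if $J_*$ is finite, $U_*\ne\varnothing$, and $d(u_n,U_*)=\inf_{v\in U_*}\|u_n-v\|$ tends to zero for every minimizing sequence $(u_n)$.

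**Theorem 2.** *If*

(i) *$W$ and $Z$ are closed,*

(ii) *$\|Bu\|=r_1$ for every $u\in U_*$,*

*then problem (1) is wellposed.*

**Proof:** By Theorem 1, $U_*\neq\varnothing$. If the problem is not wellposed, there are $\varepsilon>0$ and a minimizing sequence with $d(u_n,U_*)\ge\varepsilon$ for all $n$. Pass to a subsequence and define $p_n$, $p$ and $u_*$ as in the proof of Theorem 1.

Put $g=(f,0)$. Since $p=Su_*$ and $u_*\in U_*$, condition (ii) gives $\|p-g\|^2=J_*+r_1^2$. On the other hand, $\|p_n-g\|^2\le J(u_n)+r_1^2$. Hence, by (3),

$$
\begin{aligned}
\|p_n-p\|^2&=\|p_n-g\|^2-\|p-g\|^2-2\operatorname{Re}\langle p_n-p,\,p-g\rangle\\
&\le J(u_n)-J_*-2\operatorname{Re}\langle p_n-p,\,p-g\rangle\to0 .
\end{aligned}
$$

Let $z_n=QCu_n$, and let $z_n'$ be the point of the ball $\{z\in Z:\|z\|\le\rho(p)\}$ nearest to $z_n$. By (2) we have $\|z_n\|\le\rho(p_n)$, so

$$\|z_n'-z_n\|=\max\{0,\ \|z_n\|-\rho(p)\}\le|\rho(p_n)-\rho(p)|.$$

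The point

$$v_n=u_n+T^+(p-p_n,\ z_n'-z_n)$$

satisfies $Tv_n=(p,z_n')$, and therefore belongs to $U_*$ by (4). Since $\rho$ is continuous,

$$d(u_n,U_*)\le\|u_n-v_n\|\le\|T^+\|\,\bigl(\|p_n-p\|+|\rho(p_n)-\rho(p)|\bigr)\to0 .$$

This contradicts the choice of $(u_n)$. ♦

The results of Jaćimović and Krnić follow in their original form.

**Theorem 3.** *If*

(i) *$R(A)$ and $B(\operatorname{Ker}A)$ are closed, or $R(B)$ and $A(\operatorname{Ker}B)$ are closed,*

(ii) *$C(\operatorname{Ker}A\cap\operatorname{Ker}B)$ is closed,*

*then $U_*\ne\varnothing$ for every $f\in F$. If in addition*

(iii) *$U_*\subseteq\{u\in H:\|Bu\|=r_1\}$,*

*then problem (1) is wellposed.*

**Proof:** The subspace $W$ is closed by (i) and Lemma 1, and $Z$ is closed by (ii). Apply Theorems 1 and 2. ♦

The first alternative in (i) gives Theorems 1 and 3 of [4], and the second gives Theorems 2 and 8. (The word "illposed" in the statement of Theorem 8 of [4] is a misprint for "wellposed", as the proof given there shows.) The example in [4, Section 4] shows that (iii) cannot simply be omitted.

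The following example shows that the assumptions of Theorem 2 are strictly weaker than those of Theorem 3.

**Example.** Let all four spaces be $l_2$, let $f=(2,0,0,\dots)$, $r_1=1$, $r_2=2$, and put

$$Ax=Cx=\Bigl(x_1,\frac{x_2}{2},x_3,\frac{x_4}{4},x_5,\dots\Bigr),\qquad Bx=\Bigl(x_1,x_2,\frac{x_3}{3},x_4,\frac{x_5}{5},\dots\Bigr).$$

These operators are injective and not bounded below, so none of them has closed range. However, $\|Sx\|\ge\|x\|$, so $W$ is closed and $Z=\{0\}$. On $U$ we have $|x_1|\le1$ and hence $J(x)\ge1$, with equality only at $e_1=(1,0,0,\dots)\in U$. Thus $U_*=\{e_1\}$. Since $\|Be_1\|=r_1$, Theorem 2 applies.

## REFERENCES

[1] Corach, G., Maestripieri, A., and Stojanoff, D., "Oblique projections and abstract splines", *Journal of Approximation Theory*, 117 (2002) 189-206.

[2] Eldén, L., "A weighted pseudoinverse, generalized singular values, and constrained least squares problems", *BIT*, 22 (1982) 487-502.

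[3] Golomb, M., and Weinberger, H.F., "Optimal approximation and error bounds", in: R.E. Langer (ed.), *On Numerical Approximation*, University of Wisconsin Press, Madison, 1959, 117-190.

[4] Jaćimović, M., and Krnić, I., "On wellposedness quadratic function minimization problem on intersection of two ellipsoids", *Yugoslav Journal of Operations Research*, 12 (1) (2002) 49-60.

[5] Jaćimović, M., Krnić, I., and Potapov, M.M., "On well-posedness of quadratic minimization problem on ellipsoid and polyhedron", *Publications de l'Institut Mathématique*, 62 (76) (1997) 105-112.

[6] Krnić, I., and Potapov, M.M., "On conditions of wellposedness of quadratic minimization problem on ellipsoid and halfspace", *Mathematica Montisnigri*, 4 (1995) 27-41. (in Russian)

[7] Vasilyev, F.P., Ishmuhametov, A.E., and Potapov, M.M., *Generalized Moment Method in Optimal Control Problem*, Moscow State University, Moscow, 1989. (in Russian)

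[8] Wang, Y., and Hu, S., "Upper Hölderian with explicit exponent of solution mapping with applications to ball constrained least squares problems", arXiv:2608.22436, 2026.
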